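\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Re}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\mparagraph}[1]{\par\medskip\noindent\textbf{#1.}\quad}

\title{Fair Max-Min Diversification in $\Re^d$:\\
A Near-Linear Time Approximation Scheme\\
and Exact Fairness in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
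\maketitle

\begin{abstract}
A useful summary of a dataset should be spread out and should represent every group in the data. Fair max-min diversification (FairDiv) formalizes this goal: from $n$ points with $m$ colors, pick $k_j$ points of the $j$-th color, $k$ in total, so that the closest selected pair is as far apart as possible. In fixed dimension, Kurkure et al.\ (SIGMOD 2024) achieve ratio $\frac{1}{2(1+\eps)}$ in $O(nk\log^3 n)$ time, meeting the quotas up to a factor $1+\eps$ in expectation.

We improve the ratio to $\frac1{1+\eps}$ and the time to $O(n\log^2 n)$, for every $m$ and $k$, with the same fairness guarantee and linear space. In the same expected time we can also ensure that every quota above a constant, which depends only on $\eps$ and $d$, is met up to a factor $1+\eps$ with probability one. A second, deterministic algorithm meets all quotas exactly and achieves a constant ratio, depending only on $d$, in $n^{1+o(1)}$ time. This answers a question of Kurkure et al. The published algorithms with exact fairness and a constant ratio take time exponential in $m$ or $k$. Both results carry over to streams and range queries.
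\end{abstract}

\section{Introduction}

Search engines, recommenders and sampling tools often have to replace a large dataset by a small set of dissimilar items. Max-min diversification does so by pushing the two closest selected items as far apart as possible. Since this objective looks only at distances, it can leave out an entire demographic group. The fair version of the problem~\cite{MMM} therefore gives each group, or \emph{color}, a quota. We study it for points in a Euclidean space of constant dimension, with no restriction on the number of colors or the size of the output.

\begin{example}
A health agency wants to visit $50{,}000$ households out of several million. The households should be geographically dispersed, and each combination of age, language and income has a quota. This gives thousands of colors. A running time exponential in the number of colors is unusable here, and even the product of the input and output sizes exceeds $10^{11}$. Moreover, the survey is run once, so a group gains little from being represented only on average.
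\end{example}

\mparagraph{Problem Definition}
The input is a set $P\subset\Re^d$ of $n$ distinct points. Point $p$ has a color $c(p)\in\{c_1,\dots,c_m\}$, and $S(c_j)$ denotes the points of color $c_j$ in $S\subseteq P$. The \emph{diversity} $\dv(S)$ is the least Euclidean distance between two points of $S$, or $\infty$ if $|S|\le1$.

\begin{definition}[\textbf{FairDiv}]
Given $P$ and integer quotas $1\le k_j\le|P(c_j)|$ with $k=\sum_jk_j\ge2$, maximize $\dv(S)$ over the sets $S\subseteq P$ that have $|S(c_j)|\ge k_j$ for all $j$.
\end{definition}

Fix an optimum $S^*$ with exactly $k_j$ points of color $c_j$, and let $\gamma^*=\dv(S^*)$. An algorithm has \emph{ratio} $\rho\le1$ if its output always has diversity at least $\rho\gamma^*$. As in~\cite{KSWGS}, $d$ and $\eps\in(0,1)$ are constants, and $O(\cdot)$ hides factors that depend on them. We use a real RAM with the floor function and $O(\log n)$-bit integer words.

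\begin{table}[t]
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|c|}\hline
\textbf{Method}&\textbf{Time}&\textbf{Ratio}&\textbf{Points of color $c_j$}\\\hline\hline
\cite{AMMM}$^\dagger$&$n^{O(1)}$&$1/2$&$k_j$ in expectation\\\hline
\cite{AMMM}&polynomial if $m=O(1)$&$1/(1+\eps)$&$(1-\eps)k_j$\\\hline
\cite{KSWGS}&$O(nk\log^3n)$&$1/(2(1+\eps))$&$k_j/(1+\eps)$ in expectation\\\hline
\cite{KSWGS}&$O(nk\log^3n)$&$1/(6(1+\eps))$&$k_j/(1+\eps)$ w.h.p., if all quotas are $\Omega(\log m)$\\\hline
\cite{MTW}$^\dagger$&$n^{O(1)}$&$1/2$&$(1-\eps)k_j$ w.h.p., if all quotas are $\Omega(\log m)$\\\hline
\textbf{Theorem~\ref{thm:exp}}&$O(n\log^2n)$&$1/(1+\eps)$&$k_j/(1+\eps)$ in expectation\\\hline
\textbf{Theorem~\ref{thm:sure}}&$O(n\log^2n)$ expected&$1/(1+\eps)$&$k_j/(1+\eps)$ in expectation, and always if $k_j\ge\kappa$\\\hline\hline
\cite{AMMM}$^\dagger$&$O(nkm^3\log n)$&$1/((m+1)(1+\eps))$&$k_j$\\\hline
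\cite{MTW}$^\dagger$&$2^{O(k)}n^{O(1)}$&$1/4$&$k_j$\\\hline
\cite{MNS}$^\dagger$&$2^{O(m2^m)}n^{O(1)}$&$1/6$&$k_j$\\\hline
\cite{AABMZ}$^\dagger$&polynomial if $m=O(1)$&$1/4$&$k_j$\\\hline
\textbf{Theorem~\ref{thm:exact}}&$n^{1+o(1)}$&constant, of order $d^{-9/2}$&$k_j$\\\hline
\end{tabular}}
\caption{Earlier and new bounds for FairDiv. The constant $\kappa$ depends only on $\eps$ and $d$. Rows marked $\dagger$ hold in every metric space.}
\label{tab}
\end{table}

\subsection{Contributions}
Table~\ref{tab} places our results next to the earlier ones.

In Section~\ref{sub:exp} we strengthen the main theorem of Kurkure, Shamo, Wiseman, Galhotra and Sintos~\cite{KSWGS}. The ratio rises from $\frac1{2(1+\eps)}$ to $\frac1{1+\eps}$, and the time falls from $O(nk\log^3n)$ to $O(n\log^2n)$. The fairness guarantee and the $O(n)$ space are unchanged. To our knowledge, a ratio above $1/2$ in polynomial time was previously available only for constant $m$~\cite{AMMM}.

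In Section~\ref{sub:sure} we add a guarantee for every run, with no loss in the ratio. Each color with $k_j\ge\kappa=\eps^{-O(d)}$ receives at least $k_j/(1+\eps)$ points. The corresponding results in~\cite{KSWGS,MTW} need quotas that grow with $m$, and have ratio at most $1/2$. Some threshold is unavoidable unless $\mathrm{NP}=\mathrm{ZPP}$ (Remark~\ref{rem:hard}).

In Section~\ref{sec:exact} we meet all quotas exactly, with a constant ratio, using $O(\log n\log k)$ maximum flows on networks of linear size. Whether a constant ratio is compatible with exact fairness is the first open question in~\cite{KSWGS}. The recent answers~\cite{MTW,MNS,AABMZ} take time at least exponential in $k$ or $m$. Ours takes $n^{1+o(1)}$ time.

In Section~\ref{sec:ext} we derive faster coreset-based, streaming and range-query algorithms.

Our improvements are asymptotic, and we report no experiments. The hidden factor in the running time of Section~\ref{sec:scheme} is $2^{\eps^{-O(d)}}$, whereas that of~\cite{KSWGS} is $\eps^{-O(d)}$. The ratio in Section~\ref{sec:exact} is a much smaller constant than those of~\cite{MTW,MNS,AABMZ}.

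\section{Preliminaries}\label{sec:prelim}

For $x\in\Re^P$ and $A\subseteq P$ we write $x(A)=\sum_{p\in A}x_p$, and call this the \emph{mass} of $A$. All diameters, denoted $\diam$, are measured in the $\ell_\infty$ norm.

\mparagraph{Known techniques for FairDiv}
The algorithms of~\cite{AMMM,KSWGS,MTW} guess a diversity $\gamma$ and round a linear program that allows mass at most $1$ in each ball of radius about $\gamma/2$ around an input point. This program already loses a factor $2$. For $P=\{1,\dots,n\}$ and $k=n$ it is feasible for all $\gamma<2$, although $\gamma^*=1$. We do not use it, but we borrow two other ingredients.

The first is the search for $\gamma$ from~\cite{KSWGS}. A \emph{test} is a deterministic procedure that succeeds or fails on a guess $\gamma>0$, and that succeeds whenever $\gamma\le\gamma^*$.

\begin{lemma}\label{lem:search}
For a constant $\theta\in(0,1)$, we can find a guess $\gamma\ge(1-\theta)\gamma^*$ on which a given test succeeds, using $O(\log n)$ calls to it, $O(n\log n)$ additional time and $O(n)$ additional space.
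\end{lemma}
\begin{proof}
A well-separated pair decomposition~\cite{CK} yields, in $O(n\log n)$ time, a sorted list of $O(n)$ positive numbers that meets $[(1-\theta)\ell,\ell]$ for every pairwise distance $\ell$ of $P$, including $\gamma^*$. The first entry succeeds. Binary search finds a successful entry $\gamma$ that is last or is followed by a failing entry. Failing entries exceed $\gamma^*$, so $\gamma$ is at least the largest entry not exceeding $\gamma^*$.
\end{proof}

The second is the flow step of~\cite{MMM,AMMM}. For a family $\Pi$ of disjoint subsets of $P$, the procedure $\mathsf{Match}(\Pi)$ seeks a subset of $\bigcup\Pi$ with exactly $k_j$ points of each color $c_j$ and at most one point in each member of $\Pi$. Its network has an arc of capacity $k_j$ from the source to $c_j$, a unit arc for each point from its color to its member of $\Pi$, and a unit arc from each member to the sink. By integrality of flows, $\mathsf{Match}$ succeeds whenever a fractional solution exists.

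All our networks have $O(n)$ arcs, integer capacities of sum $O(n)$, and flow value $O(k)$. An integral maximum flow can therefore be found in $O(n\min\{k,\sqrt n\})$ time and $O(n)$ space, by augmenting paths or blocking flows~\cite{ET}. It can also be found in deterministic $n^{1+o(1)}$ time~\cite{flow}.

\mparagraph{Shifted grids}
The \emph{$u$-grid} puts $p\in\Re^d$ in the cell with index $\lfloor p/u\rfloor\in\mathbb Z^d$. The distance between two cells is the $\ell_\infty$ distance between their indices. Cells at distance at most $1$ are \emph{adjacent}, so a cell is adjacent to itself. Points in non-adjacent cells are at $\ell_\infty$ distance more than $u$.

Following Hochbaum and Maass~\cite{HM}, fix an integer $L>d$. For $a\in\{0,\dots,L-1\}$, the \emph{$a$-blocks} are the cubes
\[
\prod_{i=1}^d\big[(Lz_i+a+1)u,\ (Lz_i+a+L)u\big),\qquad z\in\mathbb Z^d.
\]
Points in different $a$-blocks are at $\ell_\infty$ distance more than $u$. A point $p$ avoids all $a$-blocks only if a coordinate of $\lfloor p/u\rfloor$ equals $a$ modulo $L$. Hence every point lies in an $a$-block for at least $L-d$ values of $a$.

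Taking $L=d+1$, as in~\cite{Chan}, and assigning each point to its block with the least $a$, we obtain the following.

\begin{lemma}\label{lem:part}
For every $u>0$ there is a partition $\G_u$ of $\Re^d$ into parts of diameter at most $du$, such that any set of diameter at most $u$ meets at most $d+1$ parts. The part of a point can be computed in $O(1)$ time.
\end{lemma}

\mparagraph{Probabilistic tools}
Suppose $X$ is a function of at most $N$ independent variables, and changing one variable changes $X$ by at most $W$. McDiarmid's inequality~\cite{McD} gives $\Pr[X\le\E[X]-t]\le\exp(-2t^2/(NW^2))$ for $t>0$. We also need the constructive Lov\'asz Local Lemma.

\begin{theorem}[\cite{MT}]\label{thm:MT}
Consider finitely many bad events, each determined by a subset of a finite family of independent variables. Suppose that, for some $\lambda\in(0,1)$, each event shares variables with at most $D$ others and has probability at most $\lambda(1-\lambda)^D$. Sample all variables, and while some bad event holds, pick one that holds and resample its variables. Then each event is resampled at most $\lambda/(1-\lambda)$ times in expectation.
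\end{theorem}

\section{Approximation scheme for FairDiv}\label{sec:scheme}

We first meet the quotas in expectation, and then show how to meet the large ones in every run. Throughout this section, $\theta=\eps/22$.

\subsection{Fairness in expectation}\label{sub:exp}

\mparagraph{High-level idea}
Like~\cite{KSWGS}, we use multiplicative weights~\cite{AHK}. There the weights sit on the distance constraints. The oracle returns a fair set, which may put $k$ points in one ball, and this causes the factor $k$ in the running time. We put the weights on the colors and generate only sets that are already well separated. Such a set can be optimized by brute force, one block at a time. It could still contain far too many points of one color. We deal with this by updating the weights after every block, as Garg and K\"onemann~\cite{GK} do after every commodity in concurrent flow. Then logarithmically many passes over the data suffice.

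\mparagraph{Sites}
Fix a guess $\gamma$. A \emph{site} is a cell of the $(\theta\gamma/\sqrt d)$-grid that contains a point of $P$. Each point is within Euclidean distance $\theta\gamma/2$ of the center of its site. A set of sites is \emph{admissible} if their centers are pairwise at Euclidean distance at least $(1-\theta)\gamma$. The triangle inequality gives two facts.
\begin{itemize}
\item[(F1)] Choosing at most one point from each site of an admissible set gives diversity at least $(1-2\theta)\gamma$.
\item[(F2)] If $\gamma\le\gamma^*$, the points of $S^*$ lie in distinct sites, and these sites form an admissible set.
\end{itemize}
Let $L$ be the least power of two with $L\ge d/\theta$, and use the blocks of Section~\ref{sec:prelim} with $u=\gamma$. A site belongs to a block if its center does. A block has at most $B=\lceil L\sqrt d/\theta\rceil^d$ sites. Put
\[
\eta=\theta/(BL),\qquad \chi=\lceil\sqrt d/\theta\rceil^d.
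\]
Let $q$ be the least power of two with $q\ge\chi/\theta$; it is needed in Section~\ref{sub:sure}. Let $T$ be the least power of two with $T\ge\max\{L,\,q,\,\ln m/(\theta\eta)\}$. Then $T=O(\log(2m))$, and both $L$ and $q$ divide $T$.

\mparagraph{The $\mathsf{Sweep}(\cdot)$ procedure}
Algorithm~\ref{alg:sweep} builds sets $S_1,\dots,S_T\subseteq P$. The \emph{weight} of a point of color $c_j$ is the current value of $w_j$, and $x_p$ counts the sets that contain $p$.

\begin{algorithm}[h]
\caption{$\mathsf{Sweep}(\gamma)$}\label{alg:sweep}
$w_j\gets1/k_j$ for all $j$;\quad $x_p\gets0$ for all $p\in P$\;
\For{$t=1,\dots,T$}{
 $S_t\gets\emptyset$;\quad $a\gets t\bmod L$\;
 \ForEach{$a$-block that has a site}{
  represent each site of the block by a point of largest weight in it\;
  among the admissible sets of sites of the block, find one whose representatives have the largest total weight\;
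  \ForEach{representative $p$ of this set, say of color $c_j$}{
   add $p$ to $S_t$;\quad $x_p\gets x_p+1$;\quad $w_j\gets(1-\eta/k_j)w_j$\;
  }
 }
}
succeed if and only if $x(P(c_j))\ge(1-5\theta)Tk_j$ for all $j$\;
\end{algorithm}

Let $\A_t$ be the set of sites used by $S_t$. Different $a$-blocks are more than $\gamma$ apart, so $\A_t$ is admissible. By (F1), $\dv(S_t)\ge(1-2\theta)\gamma$.

\begin{lemma}\label{lem:sweep}
If $\gamma\le\gamma^*$, then $\mathsf{Sweep}(\gamma)$ succeeds.
\end{lemma}
\begin{proof}
Let $\Phi=\sum_jk_jw_j$. Initially $\Phi=m$, and adding a point of color $c_j$ lowers $\Phi$ by exactly $\eta w_j$. Divide the $T$ passes into $T/L$ \emph{rounds} of $L$ consecutive passes. A round uses each shift $a$ once. Fix a round, let $\Phi_0$ and $\Phi_1$ be the potentials at its start and end, and let $w'_j$ be the weights at its end.

Consider one block processed in this round. Let $\omega$ be the total weight of the chosen representatives when they are chosen. At most $B$ points are added, so meanwhile every weight keeps at least a fraction $(1-\eta)^B\ge1-\theta$ of its value. Thus $\Phi$ drops by at least $\eta(1-\theta)\omega$. By (F2), the sites of $S^*$ in this block were one of the candidate sets. Since weights never increase, $\omega$ is at least the total $w'$-weight of the points of $S^*$ in these sites.

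Now sum over all blocks of the round. Each point of $S^*$ is counted at least $L-d\ge(1-\theta)L$ times, and the total $w'$-weight of $S^*$ is $\sum_jk_jw'_j=\Phi_1$. Hence
\[
\Phi_0-\Phi_1\ge\eta L(1-\theta)^2\,\Phi_1 .
\]
For $0\le v\le\theta$ we have $1+v\ge e^{(1-\theta)v}$ and $1-v\ge e^{-v/(1-\theta)}$. As $\eta L\le\theta$, the first inequality gives $\Phi_1\le\Phi_0\,e^{-\eta L(1-\theta)^3}$. Let $N_j$ be the final value of $x(P(c_j))$. After the last round, the second inequality gives
\[
\exp\Big(-\frac{\eta N_j}{(1-\theta)k_j}\Big)\le(1-\eta/k_j)^{N_j}=k_jw_j\le\Phi\le m\,e^{-\eta T(1-\theta)^3}.
\]
Taking logarithms, $N_j/k_j\ge(1-\theta)^4T-(\ln m)/\eta\ge(1-5\theta)T$.
\end{proof}

\mparagraph{Running time}
Sorting groups the points into sites, and the sites into blocks for each of the $L$ shifts, in $O(n\log n)$ time. Processing a block takes a scan of its points and an enumeration of at most $2^B=O(1)$ sets. So a pass takes $O(n)$ time and $\mathsf{Sweep}$ takes $O(n\log n)$ time. We do not store all the sets $S_t$. We keep $x$ and, for each site $s$, the $T$ bits that say whether $s\in\A_t$. These bits fill $O(1)$ words, so the space is $O(n)$.

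\mparagraph{The complete algorithm}
By Lemma~\ref{lem:sweep}, $\mathsf{Sweep}$ is a test. Lemma~\ref{lem:search} finds a successful $\gamma\ge(1-\theta)\gamma^*$. Draw $t\in\{1,\dots,T\}$ uniformly, run $\mathsf{Sweep}(\gamma)$ again, and return $S=S_t$. Then $\dv(S)\ge(1-3\theta)\gamma^*$ and $\E[|S(c_j)|]=x(P(c_j))/T\ge(1-5\theta)k_j$. Since
\begin{equation}\label{eq:theta}
1-11\theta=1-\eps/2\ge1/(1+\eps),
\end{equation}
we have proved our first result.

\begin{theorem}\label{thm:exp}
Let $d$ and $\eps\in(0,1)$ be constants. For any FairDiv instance on $n$ points in $\Re^d$, a randomized algorithm computes, in $O(n\log^2n)$ time and $O(n)$ space, a set $S\subseteq P$ that always has $\dv(S)\ge\frac{\gamma^*}{1+\eps}$ and that satisfies $\E[|S(c_j)|]\ge\frac{k_j}{1+\eps}$ for every color $c_j$.
\end{theorem}

\subsection{Fairness with probability one}\label{sub:sure}

\mparagraph{High-level idea}
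A single set $S_t$ may miss a color altogether. To obtain concentration, we let distant regions make independent choices. A union bound over the colors would still require quotas of order $\log m$. We avoid it by first reducing the number of candidate points in each site to a constant. Each random choice then affects $O(1)$ points, and the Local Lemma applies.

Below, $\gamma$, $x$ and $\A_1,\dots,\A_T$ come from the successful run found above. For a site $s$ we abbreviate $x(P\cap s)$ to $x(s)$. This is the number of $t$ with $s\in\A_t$.

\mparagraph{The $\mathsf{Sparsify}(\cdot)$ procedure}
We use Euler partitions~\cite{Gabow}. Form a bipartite multigraph on colors and sites, in which each point $p$ is an edge of value $x_p$ between its color and its site. A \emph{halving} divides all values by two and rounds them as follows. Decompose the edges of odd value into closed trails and open trails, so that no vertex is an end of more than one open trail. Round up and down alternately along each trail. Closed trails have even length, so the new total at each vertex is half the old total, rounded up or down. A halving takes $O(n)$ time.

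Let $y$ be the nonnegative integer vector obtained after $\log_2(T/q)$ halvings. Then
\begin{equation}\label{eq:halve}
y(P(c_j))\ge\lfloor q\,x(P(c_j))/T\rfloor\qquad\text{and}\qquad y(s)\le\lceil q\,x(s)/T\rceil .
\end{equation}
To pay for the rounding up at the sites, we add a few admissible sets. Split the sites into $\chi$ classes, some possibly empty, according to their index modulo $\lceil\sqrt d/\theta\rceil$. Centers in one class are at least $\gamma$ apart, so each class is admissible. Put $Q=q+\chi$. Let $\mu$ be the distribution on admissible sets that gives probability $q/(QT)$ to each $\A_t$ and $1/Q$ to each class. A set drawn from $\mu$ contains the site $s$ with probability
\[
\mu_s=\frac{q\,x(s)/T+1}{Q}.
\]

\begin{lemma}\label{lem:sparsify}
Every site has $y(s)\le Q\mu_s\le Q$, and every color has $y(P(c_j))\ge(1-7\theta)Qk_j$.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:halve}. For the second, the success of $\mathsf{Sweep}$ and $q\ge1/\theta$ give $y(P(c_j))\ge(1-5\theta)qk_j-1\ge(1-6\theta)qk_j$. Finally, $\chi\le\theta q$ implies $q\ge(1-\theta)Q$.
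\end{proof}

Call $p$ a \emph{candidate} if $y_p\ge1$. A site has at most $Q$ candidates.

\mparagraph{The $\mathsf{Round}(\cdot)$ procedure}
We use a random-priority partition in the style of~\cite{CKR}. In the rest of this section, \emph{cell} means a cell of the $\gamma$-grid. The cell of a site is the one containing its center, and each cell has at most $\chi$ sites. Let $R=\lceil d/\theta\rceil$ and $V=(2R+3)^d$. Introduce the following $O(n)$ independent variables.
\begin{itemize}
\item Each cell $z$ within distance $R+1$ of the cell of some site has a variable $(\pi_z,\mathcal B_z)$. The priority $\pi_z$ is uniform in $\{1,\dots,\lceil V^2/\theta\rceil\}$. The set $\mathcal B_z$ is drawn independently from $\mu$, and only its name is stored.
\item Each site $s$ has a variable $\xi_s$. It equals $p\in P\cap s$ with probability $y_p/(Q\mu_s)$, and is blank with the remaining probability. This is well defined by Lemma~\ref{lem:sparsify}.
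\end{itemize}
Consider the $V$ cells within distance $R+1$ of the cell of $s$. If exactly one of them has the least priority, and it is within distance $R$ of the cell of $s$, we call it the \emph{leader} of $s$. Otherwise $s$ has no leader. A point $p$ in site $s$ is \emph{selected} if $s$ has a leader $z$, $s\in\mathcal B_z$, and $\xi_s=p$. Let $S$ be the set of selected points.

\begin{lemma}\label{lem:local}
For all values of the variables, $\dv(S)\ge(1-2\theta)\gamma$. When the variables are sampled independently, $\Pr[p\in S]\ge(1-2\theta)y_p/Q$ for every $p$.
\end{lemma}
\begin{proof}
Each site contributes at most one point. Suppose that sites $s\neq s'$ both contribute, with leaders $z$ and $z'$. If their cells are not adjacent, their centers are more than $\gamma$ apart. If their cells are adjacent, both leaders are within distance $R+1$ of both cells. Then $z\ne z'$ would give $\pi_z<\pi_{z'}<\pi_z$. So $z=z'$, and $s,s'$ lie in the admissible set $\mathcal B_z$. The contributing sites thus form an admissible set, and (F1) applies.

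The $V$ priorities around a site $s$ are distinct with probability at least $1-\theta$. Given this, the position of the minimum is uniform, so it is within distance $R$ with probability $\big(\frac{2R+1}{2R+3}\big)^d\ge1-\frac{2d}{2R+3}\ge1-\theta$. Given priorities under which $s$ has a leader, a point $p$ of $s$ is selected with probability $\mu_s\cdot y_p/(Q\mu_s)=y_p/Q$.
\end{proof}

Whether a candidate is selected depends on $V+1$ variables. Conversely, each variable is used by at most $W=V\chi Q$ candidates. Let $M$ be the least positive integer with
\begin{equation}\label{eq:M}
\exp\Big(-\frac{2\theta^2M}{(V+1)Q^2W^2}\Big)\le\frac{\theta}{4QM(V+1)W}.
\end{equation}
Since $V$, $Q$ and $W$ are $\eps^{-O(d)}$, so is $M$.

For each color, scan its candidates and cut off a \emph{batch} whenever the accumulated $y$-mass reaches $M$. Each batch $G$ has $|G|\le M\le y(G)$. The candidates of a color that remain outside all batches have mass less than $M$. The \emph{bad event} of a batch $G$ is
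\[
|S\cap G|<(1-3\theta)\,y(G)/Q .
\]
The procedure $\mathsf{Round}$ runs the resampling algorithm of Theorem~\ref{thm:MT} on these events and returns the final set $S$.

\begin{lemma}\label{lem:round}
$\mathsf{Round}$ performs $O(n)$ resamplings in expectation. For each color $c_j$, its output satisfies $\E[|S(c_j)|]\ge(1-10\theta)k_j$, and always satisfies $|S(c_j)|\ge(1-10\theta)k_j-M$.
\end{lemma}
\begin{proof}
Put $D=M(V+1)W$ and $\lambda=\theta/(2QD)$. The count $|S\cap G|$ depends on at most $M(V+1)$ variables. Each of them changes the count by at most $W$, and occurs in at most $W$ bad events, because the batches are disjoint. So a bad event shares variables with at most $D$ others. By Lemma~\ref{lem:local}, it requires the count to fall at least $\theta y(G)/Q\ge\theta M/Q$ below its mean. By McDiarmid's inequality and~\eqref{eq:M}, its probability is at most $\lambda/2$. As $(1-\lambda)^D\ge1-\lambda D\ge1/2$, Theorem~\ref{thm:MT} applies. Each of the at most $n$ events is resampled at most $2\lambda$ times in expectation.

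No bad event holds at the end. Summing over the batches of color $c_j$ and using Lemma~\ref{lem:sparsify},
\[
|S(c_j)|\ge(1-3\theta)\,\frac{y(P(c_j))-M}{Q}\ge(1-10\theta)k_j-M .
\]

It remains to show that resampling hardly changes the marginals, an effect studied in general in~\cite{HSS}. The variables of a candidate $p$ occur in at most $(V+1)W\le D$ bad events. The probability that any of these is ever resampled is at most $2\lambda D=\theta/Q\le\theta y_p/Q$. If $p$ is selected initially and none of them is resampled, then $p$ is in the output. By Lemma~\ref{lem:local}, this has probability at least $(1-3\theta)y_p/Q$. Summing over the candidates of color $c_j$ gives $\E[|S(c_j)|]\ge(1-3\theta)(1-7\theta)k_j\ge(1-10\theta)k_j$.
\end{proof}

\mparagraph{Running time}
$\mathsf{Sparsify}$ takes $O(n\log T)$ time. The $O(n)$ incidences between variables and bad events are found by sorting. We keep the events that currently hold in a linked list. A resampling changes $O(1)$ variables, after which $O(1)$ events are re-evaluated in $O(1)$ time each. So both procedures take $O(n\log n)$ expected time and $O(n)$ space.

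Set $\kappa=M/\theta$. For $k_j\ge\kappa$, Lemma~\ref{lem:round} gives $|S(c_j)|\ge(1-11\theta)k_j$. Together with Lemma~\ref{lem:local} and~\eqref{eq:theta}, this proves the main result of the section.

\begin{theorem}\label{thm:sure}
Let $d$ and $\eps\in(0,1)$ be constants. There is a constant $\kappa=\eps^{-O(d)}$ such that, for any FairDiv instance on $n$ points in $\Re^d$, a randomized algorithm computes in $O(n\log^2n)$ expected time and $O(n)$ space a set $S\subseteq P$ with the following properties.
\begin{enumerate}
\item In every run, $\dv(S)\ge\frac{\gamma^*}{1+\eps}$.
\item In every run, $|S(c_j)|\ge\frac{k_j}{1+\eps}$ for all colors with $k_j\ge\kappa$.
\item For all colors, $\E[|S(c_j)|]\ge\frac{k_j}{1+\eps}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:hard}
One cannot take $\kappa=1$ unless $\mathrm{NP}=\mathrm{ZPP}$, even for $d=1$. The reduction is of a standard kind; see~\cite{FKP} for related hardness results. Satisfiability is NP-hard when each variable occurs at most three times~\cite{Tovey}. After eliminating pure literals and flipping signs, variable $i$ occurs once negatively and once or twice positively. Place its negative occurrence at $4i+1$ and its positive occurrences at $4i$ and, if needed, $4i+2$. Color each point by its clause, and give every clause quota $1$. If the formula is satisfiable, then $\gamma^*\ge2$. Conversely, a set that contains all colors and has diversity above $1$ gives a satisfying assignment. So any ratio above $1/2$ is NP-hard to achieve when every color must appear.
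\end{remark}

\section{Efficient algorithm with exact fairness}\label{sec:exact}

Remark~\ref{rem:hard} rules out an approximation scheme with exact quotas. We now show that a constant ratio is possible in almost-linear time. In this section distances are measured in $\ell_\infty$ unless stated otherwise, and $\tau=d+1$. A vector $x\in\Re^P_{\ge0}$ is \emph{$(r,\beta)$-sparse} if $x(A)\le\beta$ for every $A\subseteq P$ with $\diam(A)\le r$. Our goal is an integral $(r,1)$-sparse vector that meets the quotas, with $r$ proportional to the guess $\gamma$.

\mparagraph{High-level idea}
One call to $\mathsf{Match}$ on a partition from Lemma~\ref{lem:part} gives a fair set with at most $\tau$ points in any small region. Those points may be arbitrarily close, on different sides of a boundary. We therefore average logarithmically many such sets, in the manner of the Frank--Wolfe method~\cite{FW}. Before each call we move the boundaries away from the places where the current average has large mass. The result is a fractional solution with mass at most $1$ in every small region, which misses the quotas by less than one point in total. One more flow closes this gap and makes all values multiples of a fixed constant. The support then breaks into small, well-separated components, and a last flow picks the points.

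We use the parameters $\alpha=1/(2\tau)$ and $b=4\tau$, and the scales
\[
r_0=\frac{\gamma}{2\tau\sqrt d},\qquad r_1=\frac{r_0}{12\tau},\qquad r_2=\frac{r_1}{12},\qquad r_3=\frac{r_2}{2\tau},\qquad r_4=\frac{r_3}{b}=\frac{\gamma}{2304\sqrt d\,\tau^4}.
\]

\mparagraph{Clusters}
Given $x$ and a scale $r$, call a nonempty cell of the $r$-grid \emph{heavy} if the points in the $3^d$ cells adjacent to it have mass more than $1/2$. Take the connected components of the heavy cells under adjacency. The points of $P$ in one component form an \emph{$r$-cluster} of $x$. All clusters can be computed in $O(n\log n)$ time.

\begin{lemma}\label{lem:cluster}
(a) A set $A\subseteq P$ with $\diam(A)\le r$ meets at most one $r$-cluster. If also $x(A)>1/2$, then $A$ is contained in an $r$-cluster.

(b) If $x$ is $(12\beta r,\beta)$-sparse for an integer $\beta\ge1$, every $r$-cluster has diameter at most $6\beta r$.
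\end{lemma}
\begin{proof}
(a) The cells that meet $A$ are pairwise adjacent. If $x(A)>1/2$, all of them are heavy.

(b) Suppose a component contains a cell $z_0$ and a cell at distance at least $6\beta-3$ from it. Along a path between them, the distance from $z_0$ changes by at most one per step. So there are heavy cells $z_i$ at distance exactly $3i$ from $z_0$, for $i=0,\dots,2\beta-1$. They are pairwise at distance at least $3$. Their neighborhoods are thus disjoint, and have total mass more than $\beta$. All these neighborhoods consist of cells within distance $6\beta-2$ of $z_0$, and so lie in a cube of side $(12\beta-3)r$. This contradicts sparsity. Hence any two cells of a component are at distance at most $6\beta-4$, and (b) follows.
\end{proof}

\mparagraph{The $\mathsf{Average}(\cdot)$ procedure}
Algorithm~\ref{alg:avg} computes the fractional solution. It is the only step that can fail.

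\begin{algorithm}[h]
\caption{$\mathsf{Average}(\gamma)$}\label{alg:avg}
$x\gets0$\;
\For{$\lceil2\tau\ln(2bk)\rceil$ iterations}{
 compute the $r_1$-clusters of $x$ and fix one point in each\;
 let $f(p)$ be the fixed point of the cluster of $p$, or $p$ itself if $p$ is in no cluster\;
 partition $P$ according to the part of $\G_{2r_0}$ that contains $f(p)$, and call the result $\Pi$\;
 $Z\gets\mathsf{Match}(\Pi)$; if there is no solution, fail\;
 $x\gets(1-\alpha)x+\alpha\mathbf 1_Z$\;
}
\Return $x$\;
\end{algorithm}

\begin{lemma}\label{lem:avg}
If $\gamma\le\gamma^*$, then $\mathsf{Average}(\gamma)$ succeeds. Whenever it succeeds, its output is $(r_1,1)$-sparse, and there is $0\le\nu\le1/(2bk)$ such that $x(P(c_j))=(1-\nu)k_j$ for all $j$.
\end{lemma}
\begin{proof}
We show by induction that $x$ is always both $(r_0,\tau)$-sparse and $(r_1,1)$-sparse. This holds for $x=0$. Assume it at the start of an iteration. Since $r_0=12\tau r_1$, Lemma~\ref{lem:cluster}(b) gives $\|f(p)-p\|_\infty\le r_0/2$ for all $p$. By Lemma~\ref{lem:part}, the partition $\Pi$ has three properties.
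\begin{itemize}
\item[(i)] Each part has diameter at most $2dr_0+r_0<\gamma/\sqrt d$.
\item[(ii)] A set of diameter at most $r_0$ meets at most $\tau$ parts, since its image under $f$ has diameter at most $2r_0$.
\item[(iii)] Each $r_1$-cluster lies within one part.
\end{itemize}
By (i), two points in one part are at Euclidean distance less than $\gamma$. So if $\gamma\le\gamma^*$, then $S^*$ is a solution for $\mathsf{Match}(\Pi)$, and the iteration does not fail.

Now let $Z$ be any solution, and let $x'=(1-\alpha)x+\alpha\mathbf 1_Z$. By (ii), $\mathbf 1_Z$ is $(r_0,\tau)$-sparse, and hence so is $x'$. Next take $A\subseteq P$ with $\diam(A)\le r_1$. If $x(A)\le1/2$, then $x'(A)\le1/2+\alpha\tau=1$. If $x(A)>1/2$, then $A$ lies within one part, by Lemma~\ref{lem:cluster}(a) and (iii). In this case $|Z\cap A|\le1$, and $x'(A)\le(1-\alpha)+\alpha=1$. This completes the induction.

Every $Z$ has exactly $k_j$ points of color $c_j$. After $i$ iterations, therefore, $x(P(c_j))=(1-(1-\alpha)^i)k_j$. At the end, $\nu=(1-\alpha)^i\le e^{-\alpha i}\le1/(2bk)$.
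\end{proof}

\mparagraph{The $\mathsf{Discretize}(\cdot)$ procedure}
Let $x$ be the output of $\mathsf{Average}$, and compute its $r_2$-clusters. Since $x$ is $(12r_2,1)$-sparse, Lemma~\ref{lem:cluster}(b) shows that each cluster has diameter at most $6r_2\le r_1$. Each cluster therefore has mass at most $1$.

Partition $P$ into \emph{pieces}. Two points share a piece if they lie in the same part of $\G_{r_3}$ and, in addition, either lie in the same cluster or both lie in no cluster. Build a network with the following arcs:
\begin{itemize}
\item from the source to each color $c_j$, with capacity $bk_j$;
\item for each point $p$, from its color to its piece, with capacity $b$;
\item from each piece $F$ to its cluster, or to the sink if it has none, with capacity $\lceil b\,x(F)\rceil$;
\item from each cluster to the sink, with capacity $b$.
\end{itemize}
Compute an integral maximum flow, and let $y_p$ be the flow on the arc of $p$.

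\begin{lemma}\label{lem:disc}
The integer vector $y$ is $(r_3,b)$-sparse, and $y(P(c_j))=bk_j$ for all $j$.
\end{lemma}
\begin{proof}
Sending $bx_p$ units through each point $p$ respects all capacities. By Lemma~\ref{lem:avg}, this flow has value $(1-\nu)bk\ge bk-1/2$. The maximum value is an integer, so it equals $bk$, and all source arcs are saturated.

Let $\diam(A)\le r_3$, and let $A^+$ be the union of the pieces that meet $A$. Pieces have diameter at most $dr_3$, so $\diam(A^+)\le(2d+1)r_3\le r_2$. If $x(A^+)>1/2$, then $A^+$ lies in a cluster by Lemma~\ref{lem:cluster}(a). The arc from that cluster to the sink gives $y(A)\le b$.

Suppose instead that $x(A^+)\le1/2$. The set $A$ meets at most $\tau$ parts of $\G_{r_3}$ and at most one cluster, and hence at most $2\tau$ pieces. The arcs leaving these pieces give $y(A)\le b\,x(A^+)+2\tau\le b/2+2\tau=b$.
\end{proof}

\mparagraph{The $\mathsf{Select}(\cdot)$ procedure}
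Consider the graph on $\{p:y_p\ge1\}$ that joins two points when their distance is at most $r_4$. Let $\Pi$ be the family of its connected components, and return $S=\mathsf{Match}(\Pi)$.

\begin{lemma}\label{lem:select}
This call succeeds, and $\dv(S)>r_4$.
\end{lemma}
\begin{proof}
A component with more than $b$ points would contain a connected set of exactly $b+1$ points. That set would have diameter at most $br_4=r_3$ and $y$-mass at least $b+1$, contrary to Lemma~\ref{lem:disc}. So each component has at most $b$ points. It then has diameter at most $r_3$, and $y$-mass at most $b$. Thus $y/b$ is a fractional solution for $\mathsf{Match}(\Pi)$, and an integral one exists. The points of $S$ lie in different components. Their $\ell_\infty$ distances exceed $r_4$, and so do their Euclidean distances.
\end{proof}

\mparagraph{Running time}
By Lemma~\ref{lem:avg}, $\mathsf{Average}$ is a test. Lemma~\ref{lem:search} with $\theta=1/2$ finds a successful $\gamma\ge\gamma^*/2$ after $O(\log n)$ calls. Each call makes $O(\log k)$ iterations, and each iteration takes one flow and $O(n\log n)$ further time. We then run $\mathsf{Discretize}$ and $\mathsf{Select}$ once. By Lemma~\ref{lem:disc}, a cell of the $r_4$-grid contains at most $b$ points with $y_p\ge1$. So the graph in $\mathsf{Select}$ has $O(n)$ edges and can be built in $O(n\log n)$ time. The flow bounds of Section~\ref{sec:prelim} now give the following.

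\begin{theorem}\label{thm:exact}
Let $d$ be a constant. For any FairDiv instance on $n$ points in $\Re^d$, a deterministic algorithm computes in $n^{1+o(1)}$ time a set $S\subseteq P$ with $|S(c_j)|=k_j$ for every color $c_j$ and
\[
\dv(S)\ge\frac{\gamma^*}{4608\,\sqrt d\,(d+1)^4}.
\]
With classical flow algorithms it runs in $O(n\min\{k,\sqrt n\}\log^2n)$ time and $O(n)$ space.
\end{theorem}

\section{Extensions}\label{sec:ext}

A \emph{$(1+\eps)$-coreset} is a subset of the input that contains a set meeting all quotas with diversity at least $\gamma^*/(1+\eps)$. Kurkure et al.~\cite[Sections 4 and 5]{KSWGS} obtain such a coreset of size $O(mk)$ in three settings. Offline, it is built in $O(n\log k)$ time. In an insertion-only stream, it is maintained with $O(mk)$ stored points and $O(k\log k)$ update time. For range queries, a structure with $O(n\log^{d-1}n)$ size and construction time returns it for the points in a query rectangle in $O(mk\log^{d-1}n+mk\log k)$ time.

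We run our algorithms on this coreset, using $\eps/3$ in both stages. As $m\le k$, we have $\log(mk)=O(\log k)$.

\begin{corollary}
The guarantees of Theorem~\ref{thm:sure} can be achieved
\begin{enumerate}
\item offline, in $O(n\log k+mk\log^2k)$ expected time;
\item in a stream, with $O(mk)$ stored points, $O(k\log k)$ update time and $O(mk\log^2k)$ expected post-processing time;
\item for the points in a query rectangle, with $O(n\log^{d-1}n)$ space and $O(mk\log^{d-1}n+mk\log^2k)$ expected query time.
\end{enumerate}
The guarantees of Theorem~\ref{thm:exact} can be achieved with $(mk)^{1+o(1)}$ in place of $mk\log^2k$, using as much working space in the final stage.
\end{corollary}

In all three settings, the term $mk\log^2k$ replaces the term $mk^2\log^3k$ of~\cite{KSWGS}, and the ratio doubles.

\section{Related work}

Moumoulidou, McGregor and Meliou~\cite{MMM} introduced FairDiv and obtained ratio $1/(3m-1)$ with exact quotas in general metrics. Addanki et al.~\cite{AMMM} raised this to $1/(m+1)$, and Adriaens and Tatti~\cite{AT} to $\Omega(\sqrt{\log m}/m)$ when $k\le m$. Constant ratios have come with exponential running times. Wang et al.~\cite{WMLF} obtain $(1-\eps)/5$ with a term $m^k$, and Mestre, Trinh and Wirth~\cite{MTW} obtain $1/4$ with a factor $2^{O(k)}$. The latter also estimate the value $\gamma^*$ within a factor $4$ in polynomial time. Local search gives ratio $1/6$ in $2^{O(m2^m)}n^{O(1)}$ time~\cite{MNS}, and ratio $1/4$ in polynomial time for fixed $m$~\cite{AABMZ}. The closest algorithms to ours in Section~\ref{sec:exact} are those of~\cite{MMM,AMMM}. They run one flow per guess on clusters whose diameter grows with $m$. Our clusters are defined by a sparse fractional solution, which bounds their diameter independently of $m$.

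With relaxed quotas, the ball linear program of~\cite{AMMM} gives ratio $1/2$ with fairness in expectation, and ratio $1/6$ with approximate fairness for quotas of order $\eps^{-2}\log m$. Kurkure et al.~\cite{KSWGS} made both results fast in $\Re^d$, and~\cite{MTW} improved the second ratio to $1/2$. In general metrics, beating $1/2$ is NP-hard even if only a constant fraction of each quota is required~\cite{AMMM}. So Theorem~\ref{thm:sure} needs a geometric assumption.

The closest predecessor of Section~\ref{sec:scheme} is the Euclidean scheme of~\cite{AMMM}. It has ratio $1/(1+\eps)$ and selects $(1-\eps)k_j$ points of each color, with no lower bound on the quotas. It tracks all color counts by dynamic programming, so its running time contains a product over all quotas and is exponential in $m$. Shifted grids have also been applied to fair geometric coverage~\cite{ABDS}.

\section{Future work}

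With exact quotas, a wide gap separates the ratio of Theorem~\ref{thm:exact} from the limit $1/2$ of Remark~\ref{rem:hard}. We do not know whether a ratio independent of $d$ can be reached in almost-linear time. We also do not know the least possible threshold $\kappa$ in Theorem~\ref{thm:sure}. Finally, it would be useful to test $\mathsf{Sweep}$ on real data, with a fast heuristic in place of the exhaustive search inside a block.

\begin{thebibliography}{99}\small
\bibitem{AMMM} R.~Addanki, A.~McGregor, A.~Meliou, and Z.~Moumoulidou. Improved approximation and scalability for fair max-min diversification. In \emph{ICDT}, 2022.
\bibitem{AT} F.~Adriaens and N.~Tatti. Fair diversity maximization with few representatives. In \emph{KDD}, 2025.
\bibitem{AABMZ} M.~Ansari, S.~Azizeddin, A.~Bandari, P.~Mahmoudkhan, and H.~Zarabi-Zadeh. Fair diversity maximization via local search. arXiv:2610.04404, 2026.
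\bibitem{AHK} S.~Arora, E.~Hazan, and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 8, 2012.
\bibitem{ABDS} A.~Asudeh, T.~Berger-Wolf, B.~DasGupta, and A.~Sidiropoulos. Maximizing coverage while ensuring fairness: a tale of conflicting objective. arXiv:2007.08069, 2020.
\bibitem{flow} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva, and A.~Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In \emph{FOCS}, 2023.
\bibitem{CKR} G.~C\u{a}linescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. In \emph{SODA}, 2001.
\bibitem{CK} P.~B. Callahan and S.~R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. \emph{J. ACM}, 42, 1995.
\bibitem{Chan} T.~M. Chan. Approximate nearest neighbor queries revisited. \emph{Discrete Comput. Geom.}, 20, 1998.
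\bibitem{ET} S.~Even and R.~E. Tarjan. Network flow and testing graph connectivity. \emph{SIAM J. Comput.}, 4, 1975.
\bibitem{FKP} J.~Fiala, J.~Kratochv\'il, and A.~Proskurowski. Systems of distant representatives. \emph{Discrete Appl. Math.}, 145, 2005.
\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3, 1956.
\bibitem{Gabow} H.~N. Gabow. Using Euler partitions to edge color bipartite multigraphs. \emph{Int. J. Comput. Inf. Sci.}, 5, 1976.
\bibitem{GK} N.~Garg and J.~K\"onemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. \emph{SIAM J. Comput.}, 37, 2007.
\bibitem{HSS} B.~Haeupler, B.~Saha, and A.~Srinivasan. New constructive aspects of the Lov\'asz Local Lemma. \emph{J. ACM}, 58, 2011.
\bibitem{HM} D.~S. Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J. ACM}, 32, 1985.
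\bibitem{KSWGS} Y.~Kurkure, M.~Shamo, J.~Wiseman, S.~Galhotra, and S.~Sintos. Faster algorithms for fair max-min diversification in $\Re^d$. \emph{Proc. ACM Manag. Data} (SIGMOD), 2024. arXiv:2404.04713.
\bibitem{MNS} S.~Mahabadi, S.~Narayanan, and V.~Sivashankar. Local search for fair max-min diversification. arXiv:2609.36513, 2026.
\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem{MTW} J.~Mestre, L.~K. Trinh, and A.~Wirth. Rounding the ball LP for fair max-min diversification. arXiv:2609.34269, 2026.
\bibitem{MT} R.~A. Moser and G.~Tardos. A constructive proof of the general Lov\'asz Local Lemma. \emph{J. ACM}, 57, 2010.
\bibitem{MMM} Z.~Moumoulidou, A.~McGregor, and A.~Meliou. Diverse data selection under fairness constraints. In \emph{ICDT}, 2021.
\bibitem{Tovey} C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Appl. Math.}, 8, 1984.
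\bibitem{WMLF} Y.~Wang, M.~Mathioudakis, J.~Li, and F.~Fabbri. Max-min diversification with fairness constraints: exact and approximation algorithms. In \emph{SDM}, 2023.
\end{thebibliography}

\end{document}
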